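# DECONVOLUTION IN TIME SERIES WHEN THE ERROR DEPENDS ON THE SIGNAL

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate a density and a regression function at a point from a strongly mixing series whose measurement error has a known law that varies with the unobserved signal. Under local smoothness, moment and mixing conditions, the four rates of Truong and Fan (1990) extend to errors that are the sum of an independent part and a smoothly varying ordinary smooth part. In that model the rates hold if and only if the target is identifiable. Double exponential, gamma and Cauchy errors keep their rates under every smooth positive scale function that is constant outside a bounded set. Normal errors are different. An arbitrarily small oscillation of the variance can destroy identifiability. However, if the signal is nonnegative and the variance is nondecreasing, with positive slope at the point of interest, then functions with $k$ derivatives can be estimated at rate $(\log n)^{-k}$, the square of the classical rate. This rate is optimal when the variance is analytic near that point.

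*Abbreviated title.* Signal Dependent Measurement Errors

*AMS 2020 subject classification.* Primary 62G20. Secondary 62G07, 62G08, 62M10.

*Key words and phrases.* Deconvolution; errors in variables; conditional heteroscedasticity; identifiability; minimax rates; strong mixing.

## 1 Introduction

Consider a stationary series $(U_i,Y_i)$ in which $U_1$ has density $f$ and $m(u)=E(Y_1|U_1=u)$. We observe $(X_i,Y_i)$, $1\le i\le n$, where $X_i=U_i+\varepsilon_i$. Truong and Fan (1990) took the errors to be iid and independent of the series. For functions with $k$ derivatives they obtained the rate $(\log n)^{-k/\beta}$ under super smooth errors of order $\beta$, and $n^{-k/(2k+2\beta+1)}$ under ordinary smooth errors. The precision of an instrument, however, often changes with the quantity being measured. What remains of these rates when, for example, $\varepsilon_i=\sigma(U_i)\xi_i$? We assume throughout that, given the whole latent series, the errors are independent and $\varepsilon_i$ has a known law depending only on $U_i$.

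Errors independent of the signal are well understood. Optimal rates for iid data are due to Fan (1991) and Fan and Truong (1993). Dependent signals are treated by Fan and Masry (1992), Comte, Dedecker and Taupin (2008) and Kulik (2008). Delaigle and Meister (2007) let the error law change with the index $i$, and Belomestny and Goldenshluger (2021) allow its characteristic function to vanish. All these methods rely on a convolution structure, which is lost in our model.

For errors that depend on the signal, Staudenmayer, Ruppert and Buonaccorsi (2008) and Sarkar et al. (2014) developed Bayesian procedures. Rates are available in special cases that the Mellin transform reduces to a convolution, such as multiplicative errors (Belomestny and Goldenshluger, 2020) and normal variance-mean mixtures (Belomestny and Panov, 2018). General treatments assume that the error operator is injective (Hu and Schennach, 2008) or satisfies a stability inequality (Cohen, Hoffmann and Reiss, 2004). To our knowledge, minimax rates for general scale functions have not been obtained.

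The present paper removes the independence of error and signal from the theorems of Truong and Fan. When the varying part of the error is ordinary smooth and regular in the sense of (3.1), there are only two possibilities: the classical rate holds, or no estimator is consistent. We show that the first occurs for double exponential and gamma errors, however large the variation of the scale on a bounded set. Cauchy and normal errors need different constructions. The Cauchy rate persists for smooth scales that are constant outside a bounded set. For normal errors, a varying variance can make estimation impossible, or, under a crossing and support condition, make it faster.

## 2 Deconvoluting Kernel Estimators

Let $S$ be a known closed interval, possibly the whole line, that contains the values of $U_i$. Fix a point $u_0$ and a compact interval $J$ centered at $u_0$ in the interior of $S$. Write $\langle t\rangle=(1+t^2)^{1/2}$ and $\hat\ell(t)=\int e^{-itx}\ell(x)\,dx$. For a kernel $K$ and a bandwidth $h=h_n$, put $w_h(u)=h^{-1}K((u-u_0)/h)$.

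### 2.1 Density Function Estimation

We use estimators of the form
$$\hat f_n(u_0)=n^{-1}\sum_{i=1}^n L_n(X_i),\tag{2.1}$$
where $L_n$ is chosen so that
$$G_n(u)=E\{L_n(X_1)\mid U_1=u\}$$
acts as a kernel of bandwidth $h$ at $u_0$. Three error models are considered.

**Model A (two components).** Here $\varepsilon=\varepsilon'+\varepsilon''$. The part $\varepsilon''$ is independent of $(U,\varepsilon')$ and has characteristic function $\phi_0$. The part $\varepsilon'$ has conditional characteristic function $\phi(u,t)$, specified for all real $u$. Put
$$A\ell(u)=E\{\ell(u+\varepsilon')\mid U=u\}=\frac1{2\pi}\int e^{itu}\phi(u,t)\hat\ell(t)\,dt .$$
The adjoint $A^*$ sends the density of $U$ to that of $U+\varepsilon'$. Let $\mathcal N$ be the space of real integrable $g$ with $A^*g=0$. Under (3.1) below, it is a finite dimensional space of Schwartz functions.

Take an orthonormal basis $g_1,\dots,g_p$ of $\mathcal N$ whose first $p_0$ members span the elements vanishing off $S$. For $j\le p_0$ put $\psi_j=g_j$. The other $g_j$ are linearly independent on $\mathbb R\setminus S$. So for $j>p_0$ we can choose $\psi_j\in C_c^\infty(\mathbb R\setminus S)$ with $\int\psi_jg_i=\delta_{ij}$ for all $i$. Let $\ell_n$ be the solution of least $L^2$ norm of
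$$A\ell=w_h-\Pi w_h,\qquad \Pi w=\sum_{j}\psi_j\int wg_j .\tag{2.2}$$
Let $\chi\in C_c^\infty(-1,1)$ be real, even and equal to one near the support of $\hat K$. Define
$$L_n(x)=\frac1{2\pi}\int e^{itx}\,\frac{\chi(ht)\hat\ell_n(t)}{\phi_0(t)}\,dt.\tag{2.3}$$
When $\varepsilon'=0$, this gives the usual deconvoluting kernel estimator.

**Model B (Cauchy).** Here $\varepsilon=\sigma(U)\xi$, with $\xi$ standard Cauchy and independent of $U$. Take $h=1/N$ for an integer $N$, and
$$L_n(x)=\operatorname{Re}Q_n\Big(\frac{x-i}{x+i}\Big),$$
where $Q_n$ is the polynomial of degree at most $N$ given in (4.4).

**Model C (normal).** Given $U=u$, the error is $N(0,v(u))$, with $v$ positive and measurable. Again take $h=1/N$. For $0\le j<k$ expand the entire function
$$P_j(\zeta)=NK^{(j)}\big(N(1-\zeta)\big)\,(\zeta e^{1-\zeta})^N=\sum_{l\ge0}c_{jl}\zeta^l .$$
For a constant $\kappa>0$ set
$$L_{nj}(x)=\sum_{l\ge 0}c_{jl}\,e^{\kappa l v(u_0)}\cos\big(\sqrt{2\kappa l}\,(x-u_0)\big),\qquad L_n=\sum_{j<k}a_jL_{nj}.\tag{2.4}$$
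The $a_j$ solve the linear equations $\int_J(u-u_0)^iG_n(u)\,du=\delta_{i0}$, $0\le i<k$.

### 2.2 Regression Function Estimation

In each model the regression function is estimated by
$$\hat m_n(u_0)=\sum_iY_iL_n(X_i)\Big/\sum_iL_n(X_i),\tag{2.5}$$
with the value zero if the denominator vanishes.

## 3 Performance of the Estimators

In Model A we assume that, for some $b\ge0$, $d_0>0$ and all $i,j\ge0$,
$$|\partial_u^i\partial_t^j\phi(u,t)|\le C_{ij}\langle u\rangle^{-i}\langle t\rangle^{-b-j},\qquad |\phi(u,t)|\ge d_0\langle t\rangle^{-b}\ \text{ for large }|u|+|t|.\tag{3.1}$$
The total error is then called:

- *super smooth of order* $\beta>0$ if $|\phi_0(t)|\ge d_0\langle t\rangle^{\beta_0}\exp(-|t|^\beta/\gamma)$ for all $t$, where $\gamma>0$ and $\beta_0$ is real;
- *ordinary smooth of order* $\beta\ge b$ if $|\phi_0(t)|\ge d_0\langle t\rangle^{b-\beta}$ for all $t$. This includes $\varepsilon''=0$ with $\beta=b$.

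For example, (3.1) holds for $\varepsilon'=\sigma(U)\xi$, with $\xi$ independent of $U$, if for all $i,j\ge0$
$$|\phi_\xi^{(j)}(t)|\le C_j\langle t\rangle^{-b-j},\quad |\phi_\xi(t)|\ge d_0\langle t\rangle^{-b},\quad \inf\sigma>0,\quad|\sigma^{(i)}(u)|\le C_i\langle u\rangle^{-i}.\tag{3.2}$$
This covers double exponential $\xi$ with $b=2$, and gamma $\xi$ of shape $b$. The scale may be any smooth positive function that is constant outside a bounded set, or a function such as $2+\tanh u$.

The identifiability condition for Model A is
$$g(u_0)=0\quad\text{for every } g\in\mathcal N \text{ that vanishes off } S.\tag{3.3}$$
Section 3.3 shows that it is necessary, and verifies it in the main examples.

In Model B we assume that $\sigma$ is infinitely differentiable, positive, and equal to a single constant outside a bounded set.

In Model C the upper bounds need a *single crossing* condition: $v$ is differentiable at $u_0$ and, for some $c_0>0$,
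$$|v(u)-v(u_0)|\ge c_0\min(|u-u_0|,1)\ \text{ on }S,\qquad \{u\in S:v(u)<v(u_0)\}\ \text{ is bounded}.\tag{3.4}$$
We then take $\kappa=3/c_0$. The condition holds if $S=[0,\infty)$, $v$ is nondecreasing and $v'(u_0)>0$.

The remaining conditions involve an integer $k\ge1$ and constants $\theta>2$ and $M\geq1$.

**Condition 1.**

a. *The functions $f,f',\dots,f^{(k)}$ exist and are bounded by $M$ on $J$.*

b. *If the error is ordinary smooth, the measure $E\{(1+Y_1^2)1(X_1\in\cdot)\}$ has a density bounded by $M$.*

c. *$f(u_0)\ge1/M$, and $m,m',\dots,m^{(k)}$ exist and are bounded by $M$ on $J$.*

d. *$EY_1^2\le M$, and $E(|Y_1|^\theta\mid U_1=u)\le M$ for $u\in J$.*

Part (b) holds for some $M$ if $EY_1^2<\infty$ and the conditional error densities are uniformly bounded. For density estimation we set $Y_i\equiv1$.

**Condition 2.** *The transform $\hat K$ is real and even, belongs to $C_c^\infty(-1,1)$, and equals one near zero.*

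Thus $K$ is a Schwartz function with integral one, and all its moments of positive order vanish. Let $\alpha(j)$ be the strong mixing coefficients of $(U_i,Y_i)$.

**Condition 3.** *$\sum_j\alpha(j)^{1-2/\theta}\le M$. If the error is ordinary smooth with $\beta<1/2-1/\theta$, then also $\sum_{j>l}\alpha(j)^{1-2/\theta}\le M/l$ for $l\ge1$, and the pairs $(U_1,U_j)$, $j>1$, have densities bounded by $M$ on $J^2$.*

For a fixed error model, all $O_p$ bounds below are uniform over the series satisfying the stated conditions.

### 3.1 Rates for the Density

Super smooth errors come first.

**Theorem 1.** *Assume Conditions 1(a), 2 and 3.*

(i) *In Model A, let the error be super smooth of order $\beta$ and let (3.3) hold. If $h_n=c(\log n)^{-1/\beta}$ with $c>(2/\gamma)^{1/\beta}$, then*
$$|\hat f_n(u_0)-f(u_0)|=O_p\big((\log n)^{-k/\beta}\big).$$

(ii) *In Model B, and in Model C under the single crossing condition, take $N=\lfloor c\log n\rfloor$ with $c>0$ small enough. Then*
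$$|\hat f_n(u_0)-f(u_0)|=O_p\big((\log n)^{-k}\big).$$

**Theorem 2.** *Assume Conditions 1(a), 1(b), 2 and 3. In Model A, let the error be ordinary smooth of order $\beta$ and let (3.3) hold. If $h_n=cn^{-1/(2k+2\beta+1)}$ with $c>0$, then*
$$|\hat f_n(u_0)-f(u_0)|=O_p\big(n^{-k/(2k+2\beta+1)}\big).$$

**Remarks.**

- The model of Truong and Fan is Model A with $\varepsilon'=0$ and $S=\mathbb R$. There $\mathcal N=\{0\}$.
- For normal errors their rate is $(\log n)^{-k/2}$. Theorem 1(ii) squares it. When $S=[0,\infty)$, no condition on the right tail of $U$ is needed. For comparison, with constant variance and compact support, Meister (2007) obtains the $L^2$ rate $(\log n/\log\log n)^{-k}$.
- The estimator (2.4) uses only $c_0$ and the values of $v$ on $J$.

### 3.2 Rates for the Regression Function

**Theorem 3.** *Assume Conditions 1–3. With the errors and bandwidth of Theorem 1(i),*
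$$|\hat m_n(u_0)-m(u_0)|=O_p\big((\log n)^{-k/\beta}\big).$$
*With those of Theorem 1(ii), the rate is $O_p((\log n)^{-k})$.*

**Theorem 4.** *Assume Conditions 1–3. With the errors and bandwidth of Theorem 2,*
$$|\hat m_n(u_0)-m(u_0)|=O_p\big(n^{-k/(2k+2\beta+1)}\big).$$

### 3.3 Identifiability and Optimality

**Theorem 5.** *In Model A, $\mathcal N=\{0\}$ in each of the following cases, so that (3.3) holds.*

(i) *$b>1$, and each conditional density of $\varepsilon'$ is convex on $(-\infty,0)$ and on $(0,\infty)$. This includes double exponential $\xi$ with any $\sigma$ satisfying (3.2).*

(ii) *$\varepsilon'=\sigma(U)\xi$ satisfies (3.2), $\xi$ is gamma, and $\sigma$ has a limit at $-\infty$.*

(iii) *$\varepsilon'=\sigma(U)\xi$ satisfies (3.2) and $\sup\sigma/\inf\sigma\le1+\eta$, where $\eta>0$ depends only on the law of $\xi$.*

**Theorem 6.** *Let $\vartheta$ denote either $f(u_0)$ or $m(u_0)$, and let $M$ be large enough.*

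(i) *Suppose that (3.3) fails in Model A. Alternatively, suppose that in Model C*
$$v(u+jd)=v(u_0)+\lambda(u-u_0),\qquad |u-u_0|\le\rho,\quad j=0,\pm1,\tag{3.5}$$
*where $\lambda\ne0$, $d>2\rho>0$ and the three intervals lie in $S$. Then two iid models satisfying Conditions 1 and 3 give the same law to the data and different values to $\vartheta$.*

(ii) *In Model A with $\varepsilon''=0$ and $\beta=b$, put $r_n=n^{-k/(2k+2\beta+1)}$. In Model B or C with $\sigma$ or $v$ analytic near $u_0$, put $r_n=(\log n)^{-k}$. Then for some $c>0$,*
$$\liminf_n\ \inf_{\hat\vartheta}\ \sup P\big(|\hat\vartheta-\vartheta|\ge cr_n\big)\ge1/4,$$
*where the supremum is over iid models satisfying Conditions 1 and 3.*

**Remarks.**

- A variance satisfying (3.5) can be smooth, constant outside a bounded set, and arbitrarily close to a constant. So Theorem 5(iii) has no analogue for normal errors. Uniqueness for normal mixtures along a curve was studied by Bruni and Koch (1985). The proof of Theorem 6(i) shows that smoothness and compact support alone do not give it.
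- Condition (3.3) can fail. Let $p_*$ be the standard double exponential density. Take $\psi\in C_c^\infty$ with $\int\psi=0$ and $\psi''(0)\ne0$. Put $\psi_\delta=\psi((\cdot-u_0)/\delta)$ and $g=\psi_\delta-\psi_\delta''$, so that $p_**g=\psi_\delta$. Consider
$$p(x|u)=p_*(x-u)-g(u)\psi_\delta(x)/\|g\|_2^2 .$$
The last term is $O(\delta)$ and has shrinking support. For small $\delta$, this is therefore a conditional density of $X$ satisfying (3.1), with $A^*g=0$ and $g(u_0)\ne0$.
- The results for Model C are not exhaustive. They do not cover a monotone variance on $S=\mathbb R$, or a variance that takes the value $v(u_0)$ exactly twice.

## 4 Proofs

Translate so that $u_0=0$. Constants $c,C>0$ depend neither on $n$ nor on the series, and $n$ is large. We call $G_n$ *localized* if $G_n=H_n+O(h^k)$ uniformly on $S$, where $H_n$ vanishes off $J$ and
$$|H_n(u)|\le \frac{C}{h(1+|u|/h)^{k+2}},\qquad \int u^iH_n(u)\,du=\delta_{i0}+O(h^k),\quad 0\le i<k.\tag{4.1}$$
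By Condition 2, $w_h$ is localized. The first three lemmas prove localization in the three models.

For Model A we use pseudodifferential operators, which Schmidt-Hieber, Munk and Dümbgen (2013) applied to convolution errors. Let $\Sigma^s$ consist of the functions $a$ with $|\partial_u^i\partial_t^ja|\le C_{ij}\langle u\rangle^{-i}\langle t\rangle^{s-j}$ for all $i,j$. Put $a(u,D)\ell=(2\pi)^{-1}\int e^{itu}a(u,t)\hat\ell(t)\,dt$, and let $W^r$ be the $L^2$ Sobolev space of order $r$. We need two standard facts (Nicola and Rodino, 2010, Chapters 1 and 3).

**(F1)** For $a\in\Sigma^s$, the operator $a(u,D)$ acts continuously on Schwartz functions, on tempered distributions, and from $W^r$ to $W^{r-s}$. It sends $e^{itu}$ to $a(u,t)e^{itu}$. Away from the diagonal its kernel is smooth, and each derivative decreases faster than any power of the distance to the diagonal. Its adjoint has a symbol $a^*\in\Sigma^s$ with $a^*-\bar a\in\Sigma^{s-1}$.

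**(F2)** Suppose also that $|a|\ge c\langle t\rangle^s$ for large $|u|+|t|$. Then there is an operator $B$ with symbol in $\Sigma^{-s}$ such that $Ba(u,D)-I$ and $a(u,D)B-I$ have Schwartz kernels. The tempered distributions annihilated by the adjoint form a finite dimensional space of Schwartz functions. The range of $a(u,D):W^r\to W^{r-s}$ is closed and equals the annihilator of that space.

By (3.1), both facts apply to $A$ with $s=-b$.

**Lemma 4.1.** *In Model A under (3.3), $G_n$ is localized. For ordinary smooth errors, $\|L_n\|_2\le Ch^{-\beta-1/2}$. For super smooth errors, $\|L_n\|_\infty\le Ch^{-C}\exp(h^{-\beta}/\gamma)$.*

**Proof.** We have $\int w_hg_j=g_j(0)+O(h^k)$. Hence $\Pi w_h$ is bounded in every Schwartz seminorm, and by (3.3) it is $O(h^k)$ on $S$. The right side of (2.2) is orthogonal to $\mathcal N$. By (F2), $\ell_n$ exists and
$$\|\ell_n\|_2\le C\|w_h-\Pi w_h\|_{W^b}\le Ch^{-b-1/2}.$$
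The two bounds on $L_n$ now follow from (2.3), by Plancherel's identity and the Cauchy–Schwarz inequality respectively.

Let $P_h$ be the Fourier multiplier $\chi(ht)$. Averaging first over $\varepsilon''$ gives $G_n=AP_h\ell_n$. Since $A$ is a contraction in the supremum norm, it remains to show that $\|(I-P_h)\ell_n\|_\infty=O(h^k)$.

Let $\check\chi$ be the inverse transform of $\chi$. Suppose that $ht$ lies in the support of $\hat K$ and that the function $z$ has bounded derivatives. Then
$$P_h(e^{it\cdot}z)(x)=e^{itx}\int\check\chi(y)e^{-ihty}z(x-hy)\,dy .$$
Because $\chi=1$ near $ht$, the function $\check\chi(y)e^{-ihty}$ has integral one and vanishing moments. Taylor's formula gives, for every $r\geq 1$,
$$\|(I-P_h)(e^{it\cdot}z)\|_\infty\le C_rh^r\|z^{(r)}\|_\infty .\tag{4.2}$$

With $B$ from (F2) and $R=BA-I$, write
$$\ell_n=Bw_h-B\Pi w_h-R\ell_n .$$
Every derivative of the last two terms is uniformly $O(h^{-b-1/2})$, and (4.2) applies to them with $t=0$. If $a_B$ is the symbol of $B$, then
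$$Bw_h(x)=\frac1{2\pi}\int e^{itx}a_B(x,t)\hat K(ht)\,dt,$$
and (4.2) applies under the integral. Altogether $\|(I-P_h)\ell_n\|_\infty\le C_rh^{r-b-1}$. Take $r\ge k+b+1$. ∎

The next lemma uses Faber polynomials. It also uses the Kellogg–Warschawski theorem: the interior and exterior Riemann maps of a regular $C^\infty$ Jordan curve extend to $C^\infty$ diffeomorphisms up to the curve (Pommerenke, 1992, Chapter 3).

**Lemma 4.2.** *In Model B, $G_n$ is localized and $\|L_n\|_\infty\le e^{CN}$.*

**Proof.** Put $\zeta(z)=(z-i)/(z+i)$ and $z(u)=\zeta(u+i\sigma(u))$. Poisson's formula gives, for each polynomial $Q$,
$$E\{Q(\zeta(X_1))\mid U_1=u\}=Q(z(u)).$$
The points $z(u)$, together with $1$, form a regular $C^\infty$ Jordan curve $\Gamma$. Near $1$ it is a circular arc, since $\sigma$ is constant outside a bounded set.

Let $\Phi$ map the exterior of $\Gamma$ conformally onto $\{|w|>1\}$, with $\Phi(\infty)=\infty$ and $\Phi(z(0))=1$. Let $\Psi=\Phi^{-1}$, and let $F_j$ be the polynomial part of $\Phi^j$ at infinity. Cauchy's formula on a large circle gives $|F_j|\le C^{j+1}$ on the closed unit disc.

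For $z=\Psi(w')$ outside $\Gamma$, Cauchy's formula also gives
$$D_j(z):=F_j(z)-\Phi(z)^j=\frac1{2\pi i}\int_{|w|=1}w^j\Big\{\frac{\Psi'(w)}{\Psi(w)-\Psi(w')}-\frac1{w-w'}\Big\}dw .\tag{4.3}$$
The subtracted term integrates to zero. The expression in braces is the logarithmic derivative in $w$ of $(\Psi(w)-\Psi(w'))/(w-w')$, which is smooth and nonzero up to $|w|=|w'|=1$. Integration by parts shows that $D_j$, and each of its derivatives along $\Gamma$, is $O(j^{-r})$ for every $r$.

Thus $2\operatorname{Re}\sum_{j\ge1}D_j$ is smooth on $\Gamma$. Solving the Dirichlet problem through the interior Riemann map, we write it as $\operatorname{Re}V$, with $V$ holomorphic inside $\Gamma$ and smooth up to $\Gamma$. On $\Gamma$ there is a Fourier expansion $V=\sum_{j\in\mathbb Z}b_j\Phi^j$ with rapidly decreasing coefficients. At interior points, the Cauchy integral of $\Phi^j$ equals $F_j$ for $j\ge0$ and zero for $j<0$. Since the $F_j$ are uniformly bounded on $\Gamma$, it follows that $V=\sum_{j\ge0}b_jF_j$ inside and on $\Gamma$.

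Write $\Phi(z(u))=e^{i\tau(u)}$ with $\tau(0)=0$. Then $\tau$ is a diffeomorphism of $\mathbb R$ onto an open interval of length $2\pi$. Define
$$Q_n=\frac{|\tau'(0)|}{2\pi}\Big\{1+2\sum_{j=1}^N\hat K(j/N)F_j-\sum_{j=0}^Nb_jF_j\Big\}.\tag{4.4}$$
The bound on $F_j$ gives $\|L_n\|_\infty\le e^{CN}$.

Since $\hat K(j/N)=1$ for $j\le cN$, the contributions of the $D_j$ and of the last sum to $\operatorname{Re}Q_n$ cancel on $\Gamma$ up to $O(N^{-k})$. Poisson summation now yields, uniformly in $u$,
$$G_n(u)=\frac{|\tau'(0)|}{2\pi}\sum_{j\in\mathbb Z}\hat K(j/N)e^{ij\tau(u)}+O(N^{-k})=|\tau'(0)|\,NK(N\tau(u))+O(N^{-k}).$$
Here we used that the range of $\tau$ stays away from the nonzero multiples of $2\pi$.

Take $H_n$ to be the leading term restricted to $J$. The inequality $|\tau(u)|\ge c\min(|u|,1)$ gives the required bounds on and off $J$. The substitution $y=\tau(u)$ and Condition 2 give the moments in (4.1). ∎

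For normal errors we combine the Post–Widder kernel $(\zeta e^{1-\zeta})^N$ with the power series solution of the heat equation used by Tychonoff (1935).

**Lemma 4.3.** *In Model C under the single crossing condition, the $a_j$ exist and are bounded, $G_n$ is localized, and $\|L_n\|_\infty\le e^{CN}$.*

**Proof.** Fix $j<k$. By Condition 2 and the Paley–Wiener theorem,
$$|K^{(j)}(z)|\le C(1+|z|)^{-k-2}e^{|\operatorname{Im}z|},\qquad z\in\mathbb C.\tag{4.5}$$
Cauchy's inequality on the circle $|\zeta|=2\varrho$ gives
$$\sum_l|c_{jl}|\varrho^l\le CN(2\varrho e^{1+4\varrho})^N,\qquad\varrho>0.\tag{4.6}$$
With $\varrho=e^{\kappa v(0)}$, this shows that $\|L_{nj}\|_\infty\le e^{CN}$.

Put $\tau=\tau(u)=\kappa\{v(u)-v(0)\}$. The normal characteristic function gives
$$G_{nj}(u):=E\{L_{nj}(X_1)\mid U_1=u\}=\sum_lc_{jl}e^{-l\tau}\cos(\sqrt{2\kappa l}\,u).$$
If $\tau\ge3$, then (4.6) with $\varrho=e^{-3}$ gives $|G_{nj}(u)|\le CN2^{-N}$.

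Now let $u\in S$ and $\tau<3$. By (3.4), both $u$ and $\tau$ range over bounded sets, and $|u|\le C|\tau|$. Put $q(\tau)=P_j(e^{-\tau})$. Expanding the cosine in an absolutely convergent double series, we get
$$G_{nj}(u)=\sum_{r\ge0}\frac{(2\kappa u^2)^r}{(2r)!}\,q^{(r)}(\tau).\tag{4.7}$$
Here $q(\tau)=NK^{(j)}(N(1-e^{-\tau}))e^{-N\Lambda(\tau)}$, with $\Lambda(\tau)=\tau-1+e^{-\tau}$. On our range, $\Lambda(\tau)\ge c\tau^2$ and $|\Lambda'(\tau)|\le C|\tau|$. For complex $|z|\le1$ we therefore have
$$\operatorname{Re}\Lambda(\tau+z)\ge c\tau^2-C|z|^2 .$$
Also
$$|\operatorname{Im}e^{-\tau-z}|\le C|z|,\qquad 1+N|\tau|\le C(1+N|1-e^{-\tau-z}|)(1+N|z|).$$
Together with (4.5), these give
$$|q(\tau+z)|\le \Omega\,e^{CN|z|},\qquad \Omega=CN(1+N|\tau|)^{-k-2}e^{-cN\tau^2}.$$
For $r\ge1$, Cauchy's inequality on the circle of radius $\min(r/N,1)$ yields
$$|q^{(r)}(\tau)|\le \Omega\,C^r(N^r+r!).\tag{4.8}$$
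Substitution in (4.7) gives $|G_{nj}(u)|\le\Omega\,(e^{C\sqrt N|u|}+C)$. Since $|u|\le C|\tau|$, the exponent $C\sqrt N|u|-cN\tau^2$ is bounded above. Combining the two cases,
$$|G_{nj}(u)|\le CN\{1+N\min(|u|,1)\}^{-k-2},\qquad u\in S.\tag{4.9}$$

Finally let $u=y/N$ with $y$ fixed. Then $N\tau\to\lambda y$, where $\lambda=\kappa v'(0)\ne0$, and $N\Lambda(\tau)\to0$. By (4.8), the terms of (4.7) with $r\ge1$ sum to $O(1)$. Hence $N^{-1}G_{nj}(y/N)\to K^{(j)}(\lambda y)$. By (4.9) and dominated convergence,
$$\int_J(Nu)^iG_{nj}(u)\,du\ \to\ \int y^iK^{(j)}(\lambda y)\,dy=\frac{(-1)^jj!}{|\lambda|\lambda^{i}}\,\delta_{ij},\qquad 0\le i,j<k .$$
The limit matrix is invertible, so the $a_j$ exist and are bounded. By (4.9), we may take $H_n=G_n1_J$. ∎

The next lemma separates the measurement noise from the serial dependence. Comte, Dedecker and Taupin (2008) use such a separation for independent errors. Put $\mu=mf$ and $\hat\mu_n=n^{-1}\sum Y_iL_n(X_i)$. When $Y_i\equiv1$, these are $f$ and $\hat f_n(0)$.

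**Lemma 4.4.** *Under the conditions of any of Theorems 1–4, $E|\hat\mu_n-\mu(0)|\le Ch^k$.*

**Proof.** With $Z_i=Y_iH_n(U_i)$, write
$$\hat\mu_n=\frac1n\sum Y_i\{L_n(X_i)-G_n(U_i)\}+\frac1n\sum Y_i(G_n-H_n)(U_i)+\frac1n\sum Z_i .$$
Given the latent series, the terms of the first sum are independent and centered. The first average thus has second moment at most $n^{-1}EY_1^2L_n(X_1)^2$. For ordinary smooth errors, Condition 1(b) and Lemma 4.1 bound this by $Cn^{-1}h^{-2\beta-1}\le Ch^{2k}$. In the other cases, Lemmas 4.1–4.3 and the choice of $h$ bound it by $Cn^{-1}\|L_n\|_\infty^2=O(n^{-c})=o(h^{2k})$.

The second average has $L^1$ norm $O(h^k)$. For the third, (4.1) and Taylor's formula give $EZ_1=\int H_n\mu=\mu(0)+O(h^k)$. Also $E|Z_1|^\theta\le Ch^{1-\theta}$ and $EZ_1^2\le C/h$. Davydov's inequality (Hall and Heyde, 1980, Corollary A.2) gives
$$|\operatorname{Cov}(Z_1,Z_{1+j})|\le8\|Z_1\|_\theta^2\,\alpha(j)^{1-2/\theta}\le Ch^{-2+2/\theta}\alpha(j)^{1-2/\theta}.\tag{4.10}$$
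So the third average has variance $O(n^{-1}h^{-2+2/\theta})$. This is $O(h^{2k})$ unless the error is ordinary smooth with $\beta<1/2-1/\theta$.

In that case we split the lags as Truong and Fan do. Put $W=|H_n(U_1)H_n(U_{1+j})|$. Then $EW\le C$ by Condition 3, while $EW|Y_1|^\theta$ and $EW|Y_{1+j}|^\theta$ are at most $C/h$. Hölder's inequality gives $|\operatorname{Cov}(Z_1,Z_{1+j})|\le Ch^{-2/\theta}$. Use this for $j\le h^{-1+2/\theta}$, and (4.10) for larger $j$. The variance is then $O(1/(nh))=O(h^{2k})$. ∎

**Proof of Theorems 1–4.** Theorems 1 and 2 follow from Lemma 4.4 with $Y_i\equiv1$. For Theorems 3 and 4, the event $\hat f_n(0)\ge1/(2M)$ has probability $1-O(h^k)$. On it,
$$|\hat m_n(0)-m(0)|\le2M\big\{|\hat\mu_n-\mu(0)|+M|\hat f_n(0)-f(0)|\big\}.$$
Lemma 4.4 and Markov's inequality complete the argument. ∎

**Proof of Theorem 5.** Let $g\in\mathcal N$. By (F2) it is a Schwartz function.

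(i) Since $b>1$, the conditional densities $p_u$ are uniformly bounded and share a modulus of continuity $\omega$. Let $g_+$ and $g_-$ be the positive and negative parts of $g$. Because $A^*g=0$, the continuous function
$$F(x)=\int g_\pm(u)\,p_u(x-u)\,du$$
is the same for both signs.

Fix $x$ and choose a sign for which $g_\pm(x)=0$. Then $g_\pm(u)\le C|u-x|$. The second difference of $p_u$ at $x-u$ with step $\delta$ is nonnegative if $|x-u|\ge\delta$, and is at least $-2\omega(\delta)$ otherwise. Hence
$$F(x+\delta)+F(x-\delta)-2F(x)\ge-C\delta^2\omega(\delta).$$
So for any $\eta>0$, the sum of $F(x)+\eta x^2$ and an affine function has no local maximum. It follows that $F+\eta x^2$ is convex, and hence so is $F$. A nonnegative, integrable, convex function on the line is zero. Thus $\int g_\pm=\int F=0$.

(ii) We may let $\xi$ have unit scale. Put $\lambda(u)=1/\sigma(u)$, $\lambda_0=\lambda(-\infty)$ and $\tilde g=\lambda^bg$. Let $e_\lambda(y)=y^{b-1}e^{-\lambda y}/\Gamma(b)$ for $y>0$. Expanding its Laplace transform $(z+\lambda)^{-b}$ about $\lambda_0$ gives $e_\lambda=e_{\lambda_0}+e_{\lambda_0}*s_\lambda$, where for $y>0$
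$$s_\lambda(y)=e^{-\lambda_0y}\sum_{j\ge1}\binom{-b}{j}\frac{(\lambda-\lambda_0)^jy^{j-1}}{(j-1)!},\qquad |s_\lambda(y)|\le C|\lambda-\lambda_0|\,e^{-(\lambda_0-2|\lambda-\lambda_0|)y}.$$
Thus $0=A^*g=e_{\lambda_0}*w$, where
$$w(x)=\tilde g(x)+\int_{-\infty}^xs_{\lambda(u)}(x-u)\,\tilde g(u)\,du$$
is continuous and bounded on every left half-line. Convolving with a further gamma kernel to make the shape an integer, and then differentiating, gives $w=0$.

For large $R$, the bound on $s_\lambda$ now implies $\sup_{x\le-R}|\tilde g|\le\frac12\sup_{x\le-R}|\tilde g|$. So $\tilde g=0$ on $(-\infty,-R]$. Gronwall's inequality extends this to the whole line.

(iii) Put $\sigma_0=\inf\sigma$ and $A_r\ell=E\,\ell(\cdot+r\sigma_0\xi)$. Let $\ell$ be the Schwartz function with $A_1\ell=g$. Then, pointwise,
$$|A\ell-g|\le\int_1^{1+\eta}|\partial_rA_r\ell|\,dr .$$
By (3.2), $C_\xi=\sup_{r\ge1,\,t}|t\phi_\xi'(rt)/\phi_\xi(t)|$ is finite. Minkowski's inequality and Plancherel's identity give $\|A\ell-g\|_2\le C_\xi\eta\|g\|_2$. Therefore $0=\int gA\ell\ge(1-C_\xi\eta)\|g\|_2^2$, and $g=0$ if $C_\xi\eta<1$. ∎

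**Proof of Theorem 6.** Let $T$ be the linear map sending the density of $U$ to that of $X$. Let $f_0$ be a density on $S$ that is smooth and positive on $J$. Let $\Delta$ satisfy $\int\Delta=0$ and $|\Delta|\le f_0/2$, with derivatives up to order $k$ bounded on $J$.

For the density problem, compare $f_0$ with $f_0+\Delta$. For regression, take $f=f_0$ and $Y\in\{-1,1\}$, and compare $m=0$ with $m=\Delta/f_0$. In both problems the two values of $\vartheta$ differ by at least $c|\Delta(0)|$. The squared Hellinger distance between the laws of one observation is at most
$$\mathcal H=\int\min\big\{(T\Delta)^2/Tf_0,\ |T\Delta|\big\}.$$
If $n\mathcal H\le1/4$, the two samples are within total variation distance $1/2$. Every estimator then errs by half the separation with probability at least $1/4$ under one of the two models.

All our choices of $f_0$ are bounded. In Model A this ensures Condition 1(b), because $A^*$ preserves positivity and $A^*1$ is bounded by (F1). Below, $\eta>0$ is a small constant.

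(i) It suffices to find a Schwartz function $g$ vanishing off $S$, with $Tg=0$ and $g(0)\ne0$. Then $\int g=0$, and we take $f_0$ proportional to $\langle u\rangle^{-2}1_S$ and $\Delta=\eta g$. In Model A, the failure of (3.3) supplies $g$.

Under (3.5), choose a nonzero $\psi\in C_c^\infty(-\rho/2,\rho/2)$ of Gevrey order $3/2$, so that $\|\psi^{(r)}\|_\infty\le C^{r+1}(r!)^{3/2}$. The series
$$\psi_*=\sum_{r\ge0}\frac{d^{2r}}{(2r)!}\Big(\frac1{\lambda^2}-\frac2\lambda\,\partial_u\Big)^r\psi$$
converges uniformly with all its derivatives. For complex $z$ put $s=z+\lambda z^2/2$, so that $\lambda^{-2}+2s/\lambda=(z+1/\lambda)^2$. Integration by parts gives
$$\int\psi_*(u)e^{su}\,du=\cosh\{d(z+1/\lambda)\}\int\psi(u)e^{su}\,du.\tag{4.11}$$
In particular $\psi_*\not\equiv0$. After translating $\psi$ by less than $\rho/2$, we have $\psi_*(0)\ne0$. Set
$$g(u)=e^{d/\lambda}\psi(u-d)+e^{-d/\lambda}\psi(u+d)-2\psi_*(u).$$
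By (3.5) and (4.11), $\int g(u)\exp\{zu+z^2v(u)/2\}\,du=0$ for all $z$. Taking $z=it$ gives $Tg=0$, while $g(0)=-2\psi_*(0)\ne0$.

(ii) Take $f_0\in C_c^\infty$, supported in $S$ and positive on $J$.

*Model A.* Here $T=A^*$. We first show that $A^*f_0(0)>0$. Otherwise positivity would force $A^*\psi(0)=0$ for every smooth $\psi$ supported in $J$. Take $\psi(u)=\omega(u)e^{itu}$ with $\omega=1$ near zero. Then (F1) gives $A^*\psi(0)=\overline{\phi(0,t)}+O(|t|^{-b-1})$, which is nonzero for large $t$. Hence $A^*f_0\ge c$ on a neighborhood $I$ of zero.

Choose an integer $r\ge k+2b$ and $\psi\in C_c^\infty$ with $\psi^{(r)}(0)=1$. Put $\Delta(u)=\eta h^k\psi^{(r)}(u/h)$. By (F1),
$$\|A^*\Delta\|_2^2\le C\|\Delta\|_{W^{-b}}^2\le C\eta^2h^{2k+2b+1}.$$
Integrating by parts $r$ times against the kernel of $A^*$ away from the diagonal gives $\int_{\mathbb R\setminus I}|A^*\Delta|\le C\eta h^{k+r+1}$. Thus $\mathcal H\le C\eta h^{2k+2b+1}$. Take $h=n^{-1/(2k+2b+1)}$.

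*Models B and C.* For a small $\rho\le1/2$, the conditional density $p(x|u)$ of $X$ is holomorphic in $u$ near the disc $|u|\le2\rho$. On that disc, $|\partial_up(x|u)|\le C\langle x\rangle^{-2}$. We may assume $[-2\rho,2\rho]\subset J$. Let $\omega\in C_c^\infty(-2\rho,2\rho)$ equal one on $[-\rho,\rho]$, and put
$$\Delta(u)=\eta N^{-k-1}\frac{d}{du}\big\{\omega(u)e^{-Nu^2}\sin Nu\big\}.$$
Then $\Delta(0)=\eta N^{-k}$, and its derivatives up to order $k$ are $O(\eta)$.

After one integration by parts, $T\Delta(x)$ is a bounded linear combination of the two integrals
$$\int\omega(u)\,e^{N(-u^2\pm iu)}\,\partial_up(x|u)\,du .$$
Replace the segment $[-\rho,\rho]$ by the broken line through $\pm i\rho$. On that line, and for real $|u|\ge\rho$, we have $\operatorname{Re}(-u^2\pm iu)\le-c$. Hence $\mathcal H\le\|T\Delta\|_1\le Ce^{-cN}$. Taking $N$ to be a large multiple of $\log n$ completes the proof. ∎

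## References

[1] Belomestny, D. and Goldenshluger, A. (2020). Nonparametric density estimation from observations with multiplicative measurement errors. *Ann. Inst. H. Poincaré Probab. Statist.*, **56**, 36–67.

[2] Belomestny, D. and Goldenshluger, A. (2021). Density deconvolution under general assumptions on the distribution of measurement errors. *Ann. Statist.*, **49**, 615–649.

[3] Belomestny, D. and Panov, V. (2018). Semiparametric estimation in the normal variance-mean mixture model. *Statistics*, **52**, 571–589.

[4] Bruni, C. and Koch, G. (1985). Identifiability of continuous mixtures of unknown Gaussian distributions. *Ann. Probab.*, **13**, 1341–1357.

[5] Cohen, A., Hoffmann, M. and Reiss, M. (2004). Adaptive wavelet Galerkin methods for linear inverse problems. *SIAM J. Numer. Anal.*, **42**, 1479–1501.

[6] Comte, F., Dedecker, J. and Taupin, M. L. (2008). Adaptive density deconvolution with dependent inputs. *Math. Methods Statist.*, **17**, 87–112.

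[7] Delaigle, A. and Meister, A. (2007). Nonparametric regression estimation in the heteroscedastic errors-in-variables problem. *J. Amer. Statist. Assoc.*, **102**, 1416–1426.

[8] Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.*, **19**, 1257–1272.

[9] Fan, J. and Masry, E. (1992). Multivariate regression estimation with errors-in-variables: asymptotic normality for mixing processes. *J. Multivariate Anal.*, **43**, 237–271.

[10] Fan, J. and Truong, Y. K. (1993). Nonparametric regression with errors in variables. *Ann. Statist.*, **21**, 1900–1925.

[11] Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application.* Academic Press, New York.

[12] Hu, Y. and Schennach, S. M. (2008). Instrumental variable treatment of nonclassical measurement error models. *Econometrica*, **76**, 195–216.

[13] Kulik, R. (2008). Nonparametric deconvolution problem for dependent sequences. *Electron. J. Statist.*, **2**, 722–740.

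[14] Meister, A. (2007). Deconvolving compactly supported densities. *Math. Methods Statist.*, **16**, 63–76.

[15] Nicola, F. and Rodino, L. (2010). *Global Pseudo-Differential Calculus on Euclidean Spaces.* Birkhäuser, Basel.

[16] Pommerenke, Ch. (1992). *Boundary Behaviour of Conformal Maps.* Springer, Berlin.

[17] Sarkar, A., Mallick, B. K., Staudenmayer, J., Pati, D. and Carroll, R. J. (2014). Bayesian semiparametric density deconvolution in the presence of conditionally heteroscedastic measurement errors. *J. Comput. Graph. Statist.*, **23**, 1101–1125.

[18] Schmidt-Hieber, J., Munk, A. and Dümbgen, L. (2013). Multiscale methods for shape constraints in deconvolution: confidence statements for qualitative features. *Ann. Statist.*, **41**, 1299–1328.

[19] Staudenmayer, J., Ruppert, D. and Buonaccorsi, J. P. (2008). Density estimation in the presence of heteroscedastic measurement error. *J. Amer. Statist. Assoc.*, **103**, 726–736.

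[20] Truong, Y. K. and Fan, J. (1990). Deconvolution problems in time series. Manuscript, Univ. of North Carolina, Chapel Hill.

[21] Tychonoff, A. (1935). Théorèmes d'unicité pour l'équation de la chaleur. *Mat. Sb.*, **42**, 199–216.
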